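# Generalization through drift: what training noise does to a diffusion model when features scale with samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Vastola (2025) argued that noise in the denoising score matching target makes diffusion models generalize when the number of features $F$ is proportional to the number of training samples $P$. That theory assumes a Gaussian score estimator and computes its covariance, the V-kernel, provided a limit exists. We determine the learned distribution itself for expressive linear models with localized features and separate weights in each time bin. The result holds in every dimension, for every compactly supported data distribution and every ratio $F/P$, with no Gaussian approximation. Each trained sampler converges to the same deterministic ODE, whose drift generally differs from the exact one even though the score estimator is unbiased. To first order in $F/P$, the difference is a drag governed by the proxy score covariance. We also prove that the V-kernel does not determine the limit. Models with the same limiting V-kernel range from memorizing the data to leaving a fixed amount of mass in the gaps between examples.

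## 1 Introduction

A diffusion model that learned the score of its training set exactly would only return training examples. Vastola (2025) proposed that models avoid this in part because denoising score matching (DSM) regresses on a noisy target. The theory has two steps. After cumulants above the second are dropped, the training-averaged sampler becomes the probability flow ODE (PF-ODE) plus Gaussian noise, whose covariance is the *V-kernel* (Prop. 3.1 there). This kernel is then computed for linear and lazy models as $P\to\infty$ with $\kappa=F/P$ fixed, assuming the limit exists (Props. 5.1 and 5.2 there). Whether the learned distribution converges in this regime, and to what, is left open.

Later exact results mostly concern high dimension. George et al. (2025) and Urfin et al. (2026) compute learning curves of random-feature scores, and the latter also separate bias from variance. Wang et al. (2026) describe how linear diffusion models fluctuate across data sets. Latourelle-Vigeant et al. (2026) find that lazy kernel models generate an asymptotically Gaussian distribution. They train one model per noise level and average the objective over the diffusion noise. Other authors take the score error as given and study its effect (Seo, 2026; Winterhalder, 2026; Liao, 2026). To our knowledge, none identifies the distribution that target noise produces for a fixed data set at fixed $F/P$.

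We identify it for a class of linear models that includes Gaussian and compactly supported features. There are four findings.

1. **Variance becomes drift.** For every $\kappa\in(0,\infty)$, the sampler converges to a deterministic ODE, whose drift we characterize exactly. This holds for individual trained models as well as their average.
2. **The remaining noise vanishes.** It has size $P^{-1/(2d+2)}$ in dimension $d$ and obeys a central limit theorem.
3. **The drift slows samples down in gaps.** We compute it to first order in $\kappa$. In one dimension, it can freeze samples between training examples at any $\kappa$. This proves, for our models, a mechanism suggested in Sec. 6 of Vastola (2025).
4. **The V-kernel is not enough.** Two estimators can share their mean and V-kernel at every $P$ and still have different limiting distributions.

The underlying effect is known in fluid mechanics: a tracer in a compressible random flow need not travel at the mean velocity of the flow (Maxey, 1987; Vergassola & Avellaneda, 1997; Komorowski & Krupa, 2004; see also arXiv:2612.37118 and 2612.38807). Flows renewed at regular times are a standard model of it (Dhanagare et al., 2014). Our contribution is to derive such a flow from DSM training and homogenize it. The flow is non-Gaussian and non-stationary, and within each bin it depends on all the samples through a matrix function.

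## 2 Preliminaries

**Data and diffusion.** Let $p_{data}$ have compact support in $\mathbb R^d$. A finite training set is the main example. We parameterize time so that sampling runs forward from $t=0$ (noise) to $t=1$ (a fixed positive noise cutoff), and write $z=(x,t)$.

The $P$ training samples $(z_n,x_{0n})$ are drawn independently from $p(t)\,\mathcal N(x;\alpha_tx_0,S_t)\,p_{data}(dx_0)$. The density of $z$ is $p(z)$ and the score is $s=\nabla_x\log p$. The PF-ODE is
$$\dot x=v(x,t):=\beta_tx+D_ts(x,t).$$
The coefficients, $p(t)$ and the loss weight $\lambda_t$ are smooth on $[0,1]$. We assume that $\alpha_t,\lambda_t,p(t)>0$ and that $S_t,D_t$ are positive definite. Seeds have a positive density $p_{noise}$.

**Target noise.** The DSM target is the proxy score $\tilde s=S_t^{-1}(\alpha_tx_0-x)$. Its error
$$r(z,x_0):=\tilde s-s=\alpha_tS_t^{-1}\big(x_0-\mathbb E[x_0\mid z]\big)$$
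is bounded, smooth in $z$, and centered given $z$. Put $\Sigma(z):=\mathrm{Cov}(D_tr\mid z)$. Compact support also makes $v$ globally Lipschitz in $x$.

**Features.** Split $[0,1]$ into bins $[kh,(k+1)h)$. Bin $k$ has its own weights and the features
$$\phi(x,t)=\Big(\chi(hj/\theta)\,\psi(\theta x/h-j,\ t/h-k)\Big)_{j\in\mathbb Z^d+U_k}.$$

- The shape $\psi:\mathbb R^d\times[0,1]\to\mathbb R^m$ is smooth and nonzero. It and each of its derivatives are $O(e^{-|y|})$.
- The envelope $\chi$ is smooth, and is nonzero exactly on a bounded open cube $\Omega$.
- The grid offsets $U_k$ are uniform on $[0,1)^d$, and are independent of each other and of the samples.
- The number $\theta>0$ is the ratio of bin length to feature width.

We call the features *static* if $m=1$ and $\psi$ does not depend on its time argument. The total number of nonzero features is $F\sim F_h:=m|\Omega|\theta^dh^{-d-1}$. We take $P=\lceil F_h/\kappa\rceil$ and let $h\to0$, so that $F/P\to\kappa$.

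**Training.** In each bin the model is $\hat s=\hat s_0+W\phi$, where $\hat s_0$ is a *base*. The loss is
$$\frac\kappa2\sum_n\lambda_n|\hat s(z_n)-\tilde s_n|^2+\frac\gamma2\|W\|^2,\tag{1}$$
summed over the samples in the bin, with $\lambda_n=\lambda_{t_n}$. We run gradient flow from $W=0$ for a time $\tau\in(0,\infty]$. We allow any $\gamma\ge0$, except that $\gamma>0$ if $\tau=\infty$. With $\phi_n=\phi(z_n)$, the result is
$$\hat s(z)=\hat s_0(z)+\sum_nw_n(z)\,[\tilde s_n-\hat s_0(z_n)],\tag{2}$$
$$w_n(z)=\kappa\lambda_n\langle\phi(z),g(A)\phi_n\rangle,\qquad A=\kappa\sum_n\lambda_n\phi_n\phi_n^T,\qquad g(a)=\int_0^\tau e^{-(a+\gamma)\sigma}d\sigma.\tag{3}$$

The base has *accuracy* $\nu$ if three conditions hold. It is Lipschitz in $x$. In bin $k$ it depends only on the samples and offsets of bins up to $k$. And with probability tending to one, $|\hat s_0-s|\le h^\nu(1+|x|)$ everywhere. There are two main cases.

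- **Training from the true score.** Take $\hat s_0=s$. This has every accuracy, and $\mathbb E\hat s=s$ exactly.
- **Perfectly optimized expressive model.** Following Vastola (2025), suppose the model can represent the true score. Specifically, $s=W^*\varphi$ for a fixed finite vector $\varphi$ of global features that are continuous, uniformly Lipschitz in $x$, and linearly independent at each $t$. (One can always take $\varphi=s$.) In each bin, put $\hat s_0=W_0\varphi$ and minimize (1) jointly over $(W_0,W)$, with $\gamma>0$. This has every accuracy $\nu<d/2$ (Lemma C.1).

The trained sampler $X_t$ solves $\dot X=\hat v(X,t)$, where $\hat v=\beta_tx+D_t\hat s$. The learned distribution $q$ is the law of $X_1$ over seeds, for a fixed trained model. The V-kernel is $V(z;z')=\mathrm{Cov}(\hat v(z),\hat v(z'))$.

## 3 Approach: zooming in on one time bin

At fixed $\kappa$, each feature sees a bounded number of samples on average. The score error therefore neither shrinks nor becomes Gaussian. It oscillates on the scale $h$, so we magnify that scale.

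**The local regression problem.** Fix $z=(x,t)$ and put $\rho(z)=m|\Omega|p(z)$. Draw a Poisson process of points $(y_n,u_n,x_{0n})$, with $(y_n,u_n)\in\mathbb R^d\times[0,1]$ and intensity
$$\kappa^{-1}\rho(z)\,dy\,du\,p(dx_0\mid z).$$
Use the features $\phi(y,u)=\chi(x)\,(\psi(y-j,u))_{j\in\mathbb Z^d+U}$, where $U$ is an independent uniform offset, and take $\lambda_n=\lambda_t$. Form $A_R$ and $w_n^R$ by (3) from the points with $|y_n|\le R$. Define
$$\xi_z^R=\sum_{|y_n|\le R}w_n^R\,D_tr(z,x_{0n}),\qquad \xi_z=\lim_{R\to\infty}\xi_z^R.$$
Appendix B shows that the limit exists, has mean zero, and is stationary in $y$. Its law does not depend on $\theta$.

**The local flow.** For a field $b$, let $Z(b)=Y_1/\theta$, where $\dot Y_u=\theta\,b(Y_u,u)$ and $Y_0=0$. This is the average velocity of a particle over one bin. Set
$$\bar v(z):=\mathbb E\,Z\big(v(z)+\xi_z\big),\qquad Q(z):=\mathrm{Cov}\,Z\big(v(z)+\xi_z\big).\tag{4}$$

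## 4 Expressive linear models converge to a deterministic sampler

**Theorem 4.1 (Exact limit at fixed $F/P$).** *Fix any $d\ge1$, $\kappa>0$ and $\theta>0$. The field $\bar v$ is $C^1$ and equals $v$ for $x\notin\Omega$, and $Q$ is continuous. Let $\bar x_t$ solve $\dot{\bar x}=\bar v(\bar x,t)$ from the same seed as $X_t$, and let $\bar q$ be the law of $\bar x_1$.*

*(a) If the base has some accuracy $\nu>0$, then $\sup_t|X_t-\bar x_t|\to0$ in probability for every seed. Moreover, $q\to\bar q$ weakly in probability, and $\mathbb Eq\to\bar q$ weakly.*

*(b) If $\nu>1/2$, then for every seed $h^{-1/2}(X-\bar x)$ converges in law in $C([0,1];\mathbb R^d)$ to the solution of*
$$d\Xi_t=\nabla_x\bar v(\bar x_t,t)\,\Xi_t\,dt+Q(\bar x_t,t)^{1/2}dB_t,\qquad\Xi_0=0,$$
*where $B$ is a standard Brownian motion.*

*(c) If $\hat s_0=s$ and the features are static, then $V(z;z')\to\mathrm{Cov}(\xi_z(0))\,\mathbf 1_{z=z'}$ pointwise.*

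See Appendices A–C for the proof. Part (a) covers both models of Sec. 2 in all dimensions. Part (b) covers the first in all dimensions and the second for $d\ge2$. Since $h\asymp P^{-1/(d+1)}$, the fluctuations are on the scale $P^{-1/(2d+2)}$.

The limiting V-kernel thus exists, but it lives on the diagonal and contributes no noise to the limiting sampler. All of the surviving effect of variance is in $\bar v-v$.

## 5 Generalization through drift: consequences and examples

Features are static throughout this section. The proofs are in Appendix D.

**Variance acts as drag.** Let $\hat\psi(\omega)=\int\psi(y)e^{-i\omega\cdot y}dy$, and evaluate $\lambda,\chi,\rho,v,\Sigma$ at $z$. Define
$$G(\omega)=\lambda\chi^2\rho\sum_{j\in\mathbb Z^d}|\hat\psi(\omega+2\pi j)|^2,\qquad k_z(y)=\frac{\lambda\chi^2}{(2\pi)^d}\int|\hat\psi|^2\,G\,g(G)^2\cos(\omega\cdot y)\,d\omega.$$

**Proposition 5.1 (Drag law).** *Fix $z$ with $x\in\Omega$. As $\kappa\to0$,*
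$$\bar v=v-\kappa\,\Sigma\,\Gamma+o(\kappa),\qquad\Gamma:=-\theta\int_0^1(1-u)\,\nabla k_z(\theta uv)\,du.$$
*If $v\ne0$, then*
$$v\cdot\Gamma=\int_0^1\big[k_z(0)-k_z(\theta uv)\big]du>0.$$
*Also $Q=\kappa c_z\Sigma+o(\kappa)$ for some $c_z>0$.*

So $-\Gamma$ is a force opposing the motion, and it acts through the proxy score covariance $\Sigma$. That covariance is large in the boundary regions between training examples. In one dimension, samples slow down there. The formula for $Q$ shows that the rate in Theorem 4.1(b) cannot be improved in general.

**One limiting V-kernel allows both memorization and gap filling.** Take $\hat s_0=s$. Changing $\theta$ does not change $\kappa$, the mean score or the limiting V-kernel.

**Proposition 5.2 (From memorization to freezing).** *Fix any $\kappa>0$.*

*(a) As $\theta\to0$, $\sup|\bar v-v|=O(\theta)$. Hence $\bar q$ converges to the output law of the exact PF-ODE.*

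*(b) Let $d=1$, $\alpha_t=1$ and $\beta_t=0$. Let $I$ be the interior of the convex hull of the data, and suppose $I\subset\Omega$. As $\theta\to\infty$, $\bar v\to0$ uniformly on compact subsets of $I\times[0,1]$. Hence $\bar q(J)\to p_{noise}(J)$ for every compact interval $J\subset I$.*

For example, take $p_{noise}=p(\cdot\mid t=0)$, and let $J$ lie in a gap at distance $\ell$ from the data. The exact sampler gives $J$ mass at most $2e^{-\ell^2/(2S_1)}$, which is exponentially small at a small cutoff. At large $\theta$, an unbiased model gives it mass close to $p_{noise}(J)$, a number that depends on neither the cutoff nor $\kappa$.

**Higher cumulants survive the limit.** Take $\hat s_0=s$. The mirrored estimator $2s-\hat s$ has the same mean and V-kernel as $\hat s$ at every $P$. Theorem 4.1 applies to it with $r$ replaced by $-r$.

**Proposition 5.3 (No Gaussian description is exact).** *Let $d=1$ and $\psi\ge0$, and suppose $p_{data}$ is not a point mass. For every $\kappa>0$ and $\gamma\ge0$, there are $\tau,\theta>0$ such that the limiting samplers of $\hat s$ and $2s-\hat s$ have different distributions at some time $t\in(0,1]$.*

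The effective SDE of Vastola (2025) assigns these two estimators the same law. The cumulants it drops therefore matter even as $P\to\infty$.

## 6 Discussion

**Noisy scores give reproducible samples.** Two independently trained models have pointwise score differences of order one. By Theorem 4.1, they nevertheless map a given seed to asymptotically the same sample.

**The solver matters.** The drift arises because a particle responds to the error field while that field persists. With one Euler step per bin, $Z(b)$ is replaced by $b(0,0)$, and the same proof gives $\bar v=v$. Our results concern accurately integrated PF-ODEs.

**Limitations.** The formulas of Vastola (2025) are stated for arbitrary features, whereas our theorem needs localized features and separate weights in each bin. It does not cover weights shared across all noise levels, fully connected networks, or unregularized training for infinite time. The dimension and cutoff are fixed as $P\to\infty$. Finally, the theorem says how samples depart from the training set, without saying whether the departure is useful.

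# Appendix

Constants $C,c>0$ may depend on the fixed ingredients of the model and on a compact range of $z$. They never depend on $h$, $R$ or the samples. For the Campbell and Mecke formulas, see Last & Penrose (2017).

## A Estimates for a single bin

We work in coordinates $(y,u)\in\mathbb R^d\times[0,1]$. The features are $\phi=(\chi_j\psi(y-j,u))_j$, where $j$ runs over a translate of $\mathbb Z^d$ and $|\chi_j|\le C$. Fix finitely many inputs $(y_n,u_n)$ and weights $0<\lambda_n\le C$. Define $w_n$ by (3), and let $f=\sum_nw_nr_n$ with $|r_n|\le C$. This covers both the trained model and the truncated local model.

Every derivative of $\phi$ is bounded in $\ell^2$. Also $0\le g\le g(0)<\infty$ and $ag(a)\le1$. By Duhamel's formula, $A\mapsto g(A)$ has bounded first and second derivatives, in operator norm, on positive semidefinite operators. Put
$$\|f\|_*=\sup_{y,u}\ \max_{0\le i\le3}\ \frac{|\nabla_y^if(y,u)|}{\sqrt{\log(e+|y|)}}.$$

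**Lemma A.1 (Size).** *If the $r_n$ are independent and centered, then $\mathbb E\exp(\|f\|_*^2/(C\kappa))\le2$. Here $C$ does not depend on $\kappa$, $\theta$ or the inputs.*

*Proof.* For any partial derivative $\partial$ in $(y,u)$, including order zero,
$$\sum_n(\partial w_n)^2\le C\kappa\,\langle\partial\phi,\,g(A)Ag(A)\,\partial\phi\rangle\le C\kappa.\tag{5}$$
By Hoeffding's inequality, $\partial f$ is sub-Gaussian at each point, with variance proxy $C\kappa$. Sobolev embedding bounds the squared $C^3$ norm on a unit cube by an integral of squared derivatives. By Jensen's inequality, that norm is also sub-Gaussian with proxy $C\kappa$. A union bound over cubes gives
$$\mathbb P(\|f\|_*>L)\le\sum_{i\in\mathbb Z^d}2(e+|i|)^{-L^2/(C\kappa)}.$$
This is at most $C'e^{-L^2/(2C\kappa)}$ once $L^2/\kappa$ is large. ∎

**Lemma A.2 (Locality).** *Suppose every unit cube in $y$ contains at most $N=\sqrt R\ge1$ inputs. Then $|w_n(y,u)|\le Ce^{-c|y-y_n|/N}$. Deleting any set of inputs with $|y_n|>R$ and refitting changes $f$ and its first three $y$-derivatives by at most $Ce^{-c\sqrt R}$ on $|y|\le R/2$.*

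*Proof.* We use the conjugation argument of Combes & Thomas (1973). The blocks of $A$ satisfy $|A_{ij}|\le CNe^{-|i-j|/2}$. Fix $y,y'$, and let $E$ be diagonal with entries $\exp(\eta\min\{|j-y|,|y-y'|\})$, where $\eta\le1/4$. Schur's test gives $\|EAE^{-1}-A\|\le CN\eta$.

Let $\gamma_0=\gamma/2$ if $\gamma>0$, and $\gamma_0=1$ otherwise. Choose $\eta=c/N$ so that $CN\eta\le\gamma_0$. Since $A\succeq0$, we get $\|Ee^{-\sigma A}E^{-1}\|\le e^{\gamma_0\sigma}$. Moreover, $\|E\phi(y,u)\|\le C$ and $\|E^{-1}\phi(y',u')\|\le Ce^{-\eta|y-y'|}$. Therefore
$$|\langle\phi(y',u'),e^{-\sigma A}\phi(y,u)\rangle|\le Ce^{\gamma_0\sigma-\eta|y-y'|},\tag{6}$$
and the same holds for derivatives of $\phi$. Since $\int_0^\tau(1+\sigma)e^{(\gamma_0-\gamma)\sigma}d\sigma<\infty$, the first claim follows.

Let $A'$ be the matrix after deletion. It also satisfies (6), and
$$e^{-\sigma A'}-e^{-\sigma A}=\int_0^\sigma e^{-\sigma'A'}(A-A')e^{-(\sigma-\sigma')A}d\sigma'.$$
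So a retained weight $w_n$ and its derivatives change by at most $C\sum_{l\text{ deleted}}e^{-\eta|y-y_l|-\eta|y_l-y_n|}$. Sum over $n$, add the deleted terms of $f$, and use $|y-y_l|\ge R/2$. The total is at most $CN^{2d+2}e^{-cR/N}$. ∎

**Lemma A.3 (Stability of the flow).** *Let $b,b'$ be random fields, locally Lipschitz in $y$. Suppose*
$$\|b\|_*\le M,\qquad|b'(y,u)|\le M\sqrt{1+|y|}+|y|,$$
*where $M\ge1$ and $\mathbb Ee^{M^2/C}\le2$. Then both paths stay in $|y|\le CM^2$, and on that ball $|\nabla_yb|\le CM^{3/2}$. If $|b-b'|\le\Delta$ on $|y|\le R/2$ outside an event of probability $\pi$, then*
$$\mathbb E|Z(b)-Z(b')|\le C(\Delta+R\pi+e^{-cR}).$$

*Proof.* For either path, Grönwall's inequality gives $\sup|Y|\le\theta e^\theta M\sqrt{1+\sup|Y|}$. Hence $\sup|Y|\le CM^2$, and the gradient bound follows from the definition of $\|\cdot\|_*$.

Suppose $CM^2\le R/2$. Off the exceptional event, Grönwall's inequality gives $|Z(b)-Z(b')|\le\Delta e^{CM^{3/2}}$, whose expectation is at most $C\Delta$. On the exceptional event the difference is at most $CR$. The case $CM^2>R/2$ contributes at most $C\,\mathbb E[M^2;\,CM^2>R/2]\le Ce^{-cR}$. ∎

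## B The local model: details

**Existence.** Take $R$ to be an integer. The probability that some unit cube meeting $|y|\le R+1$ holds more than $\sqrt R$ Poisson points is at most $Ce^{-c\sqrt R}$. Apply Lemma A.2 to consecutive radii and use Borel–Cantelli. Almost surely, $\xi^R_z$ and its first three $y$-derivatives converge locally uniformly. Summing the tails gives
$$\mathbb P\Big(\sup_{|y|\le R/2,\ u}|\xi_z-\xi_z^R|>Ce^{-c\sqrt R}\Big)\le Ce^{-c\sqrt R}.\tag{7}$$

Lemma A.2 also shows that balls with any other center give the same limit. The Poisson process and the shifted lattice are stationary, so $\xi_z$ is stationary. Lemma A.1 passes to $\xi_z$ by Fatou's lemma, and $\mathbb E\xi_z=0$ by uniform integrability.

**Regularity.** Let $Z_z^R=Z(v(z)+\xi_z^R)$ and $\bar v_R(z)=\mathbb EZ_z^R$. By (7) and Lemma A.3, $|\bar v_R-\bar v|\le Ce^{-c\sqrt R}$ on any compact box of $z$ values. We claim that on this box
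$$\|\bar v_R\|_{C^2}\le CR^C.\tag{8}$$

Let $\mathbb E_0$ refer to the offset and a Poisson process on $|y|\le R$ with intensity $dy\,du\,p_{data}(dx_0)$. Put $\rho(z,x_0)=m|\Omega|p(t)\mathcal N(x;\alpha_tx_0,S_t)$. Then
$$\bar v_R(z)=\mathbb E_0[L_zZ_z^R],\qquad L_z=e^{\mathrm{vol}(|y|\le R)(1-\rho(z)/\kappa)}\prod_n\frac{\rho(z,x_{0n})}{\kappa}.$$

Fix a configuration with $N$ points. The first two $z$-derivatives of $\log L_z$ are at most $C(R+N)^C$. By the derivative bounds for $g(A)$, the same holds, uniformly in $y$, for the first and second derivatives of $v(z)+\xi_z^R$ in $(z,y)$.

Let $M=1+\|v(z)+\xi_z^R\|_*$. Along the path, the $y$-gradient of the field is at most $C\min\{N,M^{3/2}\}$. The variational equations therefore bound $Z_z^R$ and its first two $z$-derivatives by
$$C(R+N)^C\exp\big(C\min\{N,M^{3/2}\}\big).$$
The bound with $e^{CN}$ justifies differentiating under $\mathbb E_0$. After differentiating, use the bound with $e^{CM^{3/2}}$ under the law $L_z\,d\mathbb P_0$. Under that law $M$ is sub-Gaussian by Lemma A.1, and $N$ is Poisson with mean $O(R^d)$. Cauchy–Schwarz gives (8).

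The interpolation inequality $\|f\|_{C^1}\le C\|f\|_{C^0}^{1/2}\|f\|_{C^2}^{1/2}$ now shows that $\sum_R\|\bar v_{R+1}-\bar v_R\|_{C^1}<\infty$. Hence $\bar v$ is $C^1$. For $x\notin\Omega$ we have $\xi_z=0$ and $\bar v=v$, so $\bar v$ is globally Lipschitz in $x$.

The same representation shows that the laws of $\xi_z^R$ and $Z_z^R$ are weakly continuous in $z$, where fields carry the locally uniform topology. By (7) and Lemma A.3, so are the laws of their limits. The moments of $Z$ are locally bounded, so $Q$ is continuous.

## C Convergence of the sampler: details

### C.1 Removing the base

We may assume $\nu\le1$. Let $R=\lceil h^{-\delta}\rceil$, with $\delta>0$ small. Call a bin *crowded* if some cube of side $h/\theta$ contains more than $\sqrt R$ of its samples.

The cells of a fixed space-time grid at this scale have expected counts $\mu_i\le C$, with $\sum_i\mu_i=P$. So the probability that some cell holds at least $n$ samples is at most $\sum_i\mu_i^n/n!\le PC^n/n!$. A cube meets at most $2^d$ cells. Hence the probability that any bin is crowded is smaller than every power of $h$.

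Replace $\hat s_0$ by $s$ in each bin that is crowded or in which the accuracy bound fails. This changes the model with probability $o(1)$, and bin $k$ still depends only on bins up to $k$. By (2),
$$\hat v=v+D_t\sum_nw_nr_n+e,\qquad e=D_t\Big[(\hat s_0-s)(z)-\sum_nw_n(z)(\hat s_0-s)(z_n)\Big].$$
Lemma A.2 now gives the sure bound
$$|e(x,t)|\le CR^Ch^\nu(1+|x|).\tag{9}$$

### C.2 One step of the sampler

Let $\mathcal F_k$ be generated by the samples and offsets of the bins before bin $k$. Put $x_k=X_{kh}$ and $z_k=(x_k,kh)$. Both are $\mathcal F_k$-measurable, and
$$\hat Z_k:=\frac{x_{k+1}-x_k}h=Z(b'),\qquad b'(y,u)=\hat v\big(x_k+hy/\theta,\ (k+u)h\big).$$

Fix $L>1+\sup_t|\bar x_t|$. Condition on $\mathcal F_k$, and suppose $|x_k|\le L$. Given also the inputs and offset of bin $k$, the $r_n$ are independent and centered. By Lemma A.1 and (9), for small $h$ the fields $b'$ and $b=v(z_k)+\xi_{z_k}$ satisfy the growth hypotheses of Lemma A.3. In particular, $\hat Z_k$ has bounded conditional moments of every order.

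We now couple $b'$ to $b$. Seen from $x_k$, the lattice has a uniform offset, so we use the same lattice for both.

Let $\Pi_k=\int_{kh}^1p(t)dt\ge c(1-kh)$. Let $P_k$ be the number of samples with $t\ge kh$, and put $\epsilon_k=|P_k/(P\Pi_k)-1|$. Then $P_k$ is $\mathcal F_k$-measurable, and $\mathbb E\epsilon_k\le(P\Pi_k)^{-1/2}$.

Conditionally, these $P_k$ samples are independent. Each lands in the part of bin $k$ with $|y|\le R$ with probability at most $CR^dh$. The bound $d_{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ (Barbour & Hall, 1984) lets us replace the samples in this region by a Poisson process with the same mean measure. That measure has density
$$\frac{P_k}{P\Pi_k}\cdot\frac{\kappa P}{F_h}\cdot\frac{\rho\big((x_k+hy/\theta,(k+u)h),\,x_0\big)}\kappa$$
with respect to $dy\,du\,p_{data}(dx_0)$. This is within $C(\epsilon_k+hR)$ of the density in the local model at $z_k$. The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. So the two configurations in $|y|\le R$ can be made equal, except with probability $CR^{d+1}(h+\epsilon_k)$.

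Suppose they are equal and the bin is not crowded. We compare the fields on $|y|\le R/2$.

- Deleting the real samples with $|y_n|>R$ costs $Ce^{-c\sqrt R}$, by Lemma A.2.
- At most $CR^{d+1}$ samples remain. Freezing $v,D_t,\lambda_n,r(\cdot,x_{0n})$ and the envelope at $z_k$ changes these quantities, and the feature vectors in $\ell^2$, by $O(hR)$. Since $g$ is operator Lipschitz, the field changes by at most $CR^Ch$.
- The remaining differences are controlled by (7) and (9).

Let $d_k$ be the Wasserstein-1 distance between the conditional law of $\hat Z_k$ and the law of $Z(b)$. Let $\pi_k$ be the conditional probability that bin $k$ is crowded. Lemma A.3 gives $d_k\le CR^C(h^\nu+\epsilon_k+\pi_k)$, with an exponent independent of $\delta$. Also $h\sum_k(P\Pi_k)^{-1/2}\le CP^{-1/2}\le Ch$. Thus, for any $0<\nu'<\nu$ and small enough $\delta$,
$$h\sum_k\mathbb E\big[d_k\mathbf 1_{|x_k|\le L}\big]\le Ch^{\nu'}.\tag{10}$$

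### C.3 Proof of Theorem 4.1

The regularity claims were proved in Appendix B.

**Part (a).** Let $K$ be the first index with $|x_K|>L$, or $1/h$ if there is none. Put $\Delta_k=x_k-\bar x_{kh}$ and $\zeta_k=(\hat Z_k-\mathbb E[\hat Z_k\mid\mathcal F_k])\mathbf 1_{k<K}$. For $k<K$,
$$\Delta_{k+1}=\Delta_k+h\big[\bar v(x_k,kh)-\bar v(\bar x_{kh},kh)\big]+h\zeta_k+O(hd_k+h^2).\tag{11}$$
Doob's inequality gives $\mathbb E\max_k|h\sum_{l<k}\zeta_l|\le C\sqrt h$. With (10) and the discrete Grönwall inequality,
$$\mathbb E\max_{k\le K}|\Delta_k|\le C(\sqrt h+h^{\nu'}).$$

Leaving the ball forces $|\Delta_K|>1$, so it has probability $o(1)$. Within bin $k<K$, the sampler moves by at most $ChM_k^2$, where the $M_k$ are uniformly sub-Gaussian. The largest such movement is $O_{\mathbb P}(h\log(1/h))$. This proves convergence for each seed.

The bounded-Lipschitz distance between $q$ and $\bar q$ is at most $\int\min\{2,|X_1-\bar x_1|\}\,dp_{noise}$. Its expectation tends to zero by dominated convergence, which gives the remaining claims.

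**Part (b).** Take $\nu'>1/2$. Fourth moments are bounded, and $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$. Hence $|\mathrm{Cov}(\zeta_k\mid\mathcal F_k)-Q(z_k)|\le Cd_k^{1/3}$ for $k<K$. By (10), Jensen's inequality, part (a) and continuity of $Q$,
$$h\sum_{k<t/h}\mathrm{Cov}(\zeta_k\mid\mathcal F_k)\to\int_0^tQ(\bar x_{t'},t')\,dt'\quad\text{in probability.}$$
The fourth moments also give the Lindeberg condition. These are the two hypotheses of the martingale functional central limit theorem (Jacod & Shiryaev, 2003, Thm. VIII.3.33). Therefore $\sqrt h\sum_{k<t/h}\zeta_k$ converges in law to $\int_0^tQ^{1/2}dB$.

Since $\bar v$ is $C^1$ and $\max_k|\Delta_k|=O_{\mathbb P}(\sqrt h)$, linearizing the bracket in (11) costs $o_{\mathbb P}(\sqrt h)$ in total. So do the last term of (11) and the movement within bins. The solution of a linear integral equation depends continuously on its forcing, which proves (b).

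**Part (c).** Apply the coupling of Sec. C.2 at a fixed $z$, without conditioning. It shows that $\hat v(z)-v(z)$ converges in law to $\xi_z(0)$. Lemma A.1 gives convergence of second moments.

For $z\ne z'$ in different bins, the covariance is zero. In the same bin, the covariance given the inputs and offset is bounded by $C\sum_n|w_n(z)w_n(z')|$. This is always bounded, by (5). It tends to zero when the bin is not crowded, by Lemma A.2. ∎

### C.4 The perfectly optimized expressive model

**Lemma C.1.** *The joint minimizer over $(W_0,W)$ has the form (2) with $\tau=\infty$, and its base has every accuracy $\nu<d/2$.*

*Proof.* Minimizing over $W$ at the optimal $W_0$ gives (2). In one bin, let $\Phi$, $\Psi$ and $\mathbf r$ have rows $\varphi(z_n)^T$, $\phi_n^T$ and $r_n^T$. Put
$$\Lambda=\kappa\,\mathrm{diag}(\lambda_n),\qquad T=(\Psi\Psi^T+\gamma\Lambda^{-1})^{-1}.$$
Eliminating $W$ leaves least squares for $W_0$ with weight matrix $T$. If $\Phi$ has full column rank, then
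$$(W_0-W^*)^T=H\mathbf r,\qquad H=(\Phi^TT\Phi)^{-1}\Phi^TT.$$
(Otherwise, take the minimizer of least norm.) In a bin that is not crowded, Schur's test gives $cR^{-1/2}I\preceq T\preceq CI$. Hence
$$HH^T\preceq C(\Phi^TT\Phi)^{-1}\preceq C\sqrt R\,(\Phi^T\Phi)^{-1}.$$

By linear independence and compactness of $[0,1]$, there is a radius $L'$ such that $\int_{|x|\le L'}\varphi\varphi^Tp(x,t)\,dx\succeq cI$ for all $t$. Apply Bernstein's inequality entrywise to the samples in that ball. It gives $\Phi^T\Phi\succeq cPh\,I$, except with probability $Ce^{-cPh}$.

Since $Ph\asymp h^{-d}$, Hoeffding's inequality then gives $\|W_0-W^*\|\le Rh^{d/2}$, except with probability smaller than every power of $h$. Take a union bound over bins, use $|\varphi|\le C(1+|x|)$, and choose $\delta$ small. ∎

## D Consequences: details

### D.1 Proof of Proposition 5.1

Write $\xi=\xi_z$ and $f(a)=ag(a)^2$. Given the inputs and offset,
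$$\mathrm{Cov}\big(\xi^R(y),\xi^R(y')\big)=\kappa\lambda\,\langle\phi(y),f(A_R)\phi(y')\rangle\,\Sigma.$$

Fix the offset. As $R\to\infty$, $\mathbb EA_R$ converges strongly to $\bar A=\lambda\rho\int\phi\phi^Tdy$. By Poisson summation, $\bar A$ is the lattice convolution with symbol $G$. Campbell's formula gives $\mathbb E\|(A_R-\mathbb EA_R)e\|^2\le C\kappa\|e\|^2$ for $e\in\ell^2$. For $\sigma>0$, the resolvent identity gives
$$\|(A_R+\sigma)^{-1}e-(\bar A+\sigma)^{-1}e\|\le\sigma^{-1}\|(A_R-\bar A)(\bar A+\sigma)^{-1}e\|.$$
The right side tends to zero in $L^2$ as $R\to\infty$ and then $\kappa\to0$. The functions $(a+\sigma)^{-1}$ span a dense subspace of $C_0[0,\infty)$, and $f\in C_0[0,\infty)$. So $f(A_R)e\to f(\bar A)e$ in the same sense.

Averaging $\lambda\langle\phi(y),f(\bar A)\phi(y')\rangle$ over the offset gives a function of $y-y'$ with Fourier transform $\lambda\chi^2|\hat\psi|^2f(G)$. Therefore
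$$\kappa^{-1}\,\mathbb E\,\xi(y)\xi(y')^T\to k_z(y-y')\,\Sigma.\tag{12}$$
The same argument applies after differentiating in $y$. In both cases the convergence is bounded, by (5).

Let $M'$ be the $C^2$ norm of $\xi$ on the ball of Lemma A.3, enlarged to contain the segment from $0$ to $\theta v$. Lemma A.1 gives $\mathbb EM'^i=O(\kappa^{i/2})$ for every $i$. We have
$$Y_u=\theta uv+\theta\int_0^u\xi(\theta u'v)\,du'+O(M'^2).$$
Substituting this into $Z=v+\int_0^1\xi(Y_u)du$ gives
$$Z=v+\int_0^1\xi(\theta uv)\,du+\theta\int_0^1\!\!\int_0^u\nabla\xi(\theta uv)\,\xi(\theta u'v)\,du'du+O(M'^3).$$
Taking expectations and using (12) gives the formula for $\bar v$. Taking covariances gives the formula for $Q$, with $c_z=\int_0^1\!\int_0^1k_z(\theta(u-u')v)\,du\,du'$.

Finally, $v\cdot\Gamma=-\int_0^1(1-u)\frac d{du}k_z(\theta uv)\,du$, and integration by parts gives the stated identity. Both $v\cdot\Gamma$ (for $v\neq0$) and $c_z$ are positive because $k_z$ has a nonnegative spectral density that is not identically zero. ∎

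### D.2 Proof of Proposition 5.2

Let $b=v(z)+\xi_z$.

**Part (a).** Put $M=1+\|b\|_*$. For $\theta\le1$, both $|b|$ and $|\nabla b|$ are at most $CM^{3/2}$ on a ball containing the path. Hence $|Z(b)-b(0)|\le C\theta M^3$. Since $\mathbb Eb(0)=v$, the bound follows uniformly for $x\in\Omega$. Outside $\Omega$ we have $\bar v=v$. Grönwall's inequality gives convergence of the flows.

**Part (b), step 1: the field takes both signs.** Fix $x\in I$ and a point $\mu>x$ in the support of the data. Then
$$v+D_tr(z,\mu)=D_t(\mu-x)/S_t=:2b_0>0.$$
Given the offset, choose $y_*$ with $\phi_*:=\phi(y_*)\ne0$. Add $N$ points at $y_*$ with label $\mu$. The Gram operator becomes $A=A_R+n\phi_*\phi_*^T$, where $n=\kappa\lambda N$. The Sherman–Morrison formula gives
$$(A+1)^{-1}\phi_*=\frac{(A_R+1)^{-1}\phi_*}{1+nc_R},\qquad c_R:=\langle\phi_*,(A_R+1)^{-1}\phi_*\rangle\ge\frac{\|\phi_*\|^4}{\langle\phi_*,(A_R+1)\phi_*\rangle}.$$
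The last denominator increases with $R$ and has bounded mean, so $\inf_Rc_R>0$ almost surely. Also $|g(a)-(a+1)^{-1}|\le C(a+1)^{-2}$. Hence $n\langle\phi_*,g(A)\phi_*\rangle\to1$ as $N\to\infty$, almost surely and uniformly in $R$.

The added points thus contribute $D_tr(z,\mu)+o(1)$ to the field at $y_*$. The original points contribute a centered term, with conditional variance at most
$$C\langle\phi_*,g(A)A_Rg(A)\phi_*\rangle\le C\langle\phi_*,g(A)\phi_*\rangle\to0.$$

Now fix a large $N$ and draw the added points independently instead. Take their positions uniform within $\eta$ of $y_*$, their times uniform, and their labels from $p_{data}$ conditioned to lie within $\eta$ of $\mu$. Their contribution and the variance bound change by $O_N(\eta)$, uniformly in $R$. For small $\eta$, the augmented velocity at $y_*$ therefore exceeds $b_0$ with probability at least $1/2$, for all large $R$.

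By Mecke's formula, the law of the augmented process is absolutely continuous with respect to the original law. Letting $R\to\infty$ gives $\mathbb P(\sup b>0)>0$. A data point below $x$ likewise gives $\mathbb P(\inf b<0)>0$.

Under translations, the lattice is ergodic and the Poisson process is mixing, so their product is ergodic. Hence $b$ almost surely takes both signs on each half-line.

**Step 2: the path is trapped.** Let $E_L$ be the event that $b$ takes both signs on each of $(-L,0)$ and $(0,L)$. This event is open in the locally uniform topology. By Appendix B, $\mathbb P_z(E_L)$ is therefore lower semicontinuous in $z$. It increases to one as $L\to\infty$, so the convergence is uniform on compact subsets of $I\times[0,1]$.

On $E_L$, the path cannot cross the zeros of $b$ on either side, so $|Z|\le L/\theta$. To control the complement, put $b^*=\sup_{y\ne0}|y^{-1}\int_0^yb|$. Then
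$$Z^2\le\int_0^1b(Y_u)^2du=\frac1\theta\int_0^{\theta Z}b(y)\,dy\le|Z|\,b^*.$$
The maximal ergodic inequality gives $\|b^*\|_2\le4\|b(0)\|_2\le C$, independently of $\theta$. Thus
$$|\bar v(z)|\le L/\theta+C\,\mathbb P_z(E_L^c)^{1/2}.$$
Let $\theta\to\infty$ and then $L\to\infty$.

The flow map of $\bar v$ consequently converges to the identity on a neighborhood of $J$. It is increasing, so the endpoints of the preimage of $J$ converge to those of $J$. This gives $\bar q(J)\to p_{noise}(J)$. ∎

### D.3 Proof of Proposition 5.3

Let $b=v\pm\xi$, and let primes denote $y$-derivatives. Along $\dot y=b(y)$, the first two time derivatives of $b$ are $bb'$ and $bb'^2+b^2b''$. Stationarity gives $\mathbb E[bb']=0$ and $\mathbb E[b^2b'']=-2\mathbb E[bb'^2]$. Taylor's formula, with the remainder bounded by Lemmas A.1 and A.3, gives the two limiting drifts:
$$\bar v_\pm=v-\frac{\theta^2}6\Big(v\,\mathbb E[\xi'(0)^2]\pm\mathbb E[\xi(0)\xi'(0)^2]\Big)+O(\theta^3).\tag{13}$$
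We show that the last expectation is nonzero for some $z$ and $\tau$.

Put $K(y,y')=\langle\phi(y),\phi(y')\rangle\ge0$ and $\xi_1(y)=\kappa\lambda\sum_nK(y,y_n)D_tr_n$. We have $0\le1-g(a)/\tau\le\min\{1,\tau(a+\gamma)\}$. So in the truncated model, the squared weights of $\xi/\tau-\xi_1$ at $y=0$ sum to at most $C\tau\langle\phi(0),A_R(A_R+\gamma)\phi(0)\rangle$. The same holds for the derivative, with $\phi'$ in place of $\phi$.

Both $\|A_R\phi(0)\|$ and $\|A_R\phi'(0)\|$ are at most $C\sum_ne^{-|y_n|/2}$, which has all moments. By Hoeffding's inequality, $(\xi(0),\xi'(0))/\tau\to(\xi_1(0),\xi_1'(0))$ in $L^3$ as $\tau\to0$. Campbell's formula, averaged over the offset, gives
$$\mathbb E[\xi_1(0)\xi_1'(0)^2]=\kappa^2\lambda^3\rho\ \mathbb E[(D_tr)^3\mid z]\int_0^1\!\!\int_{\mathbb R}K(y,y')\,\big(\partial_yK(y,y')\big)^2dy'dy.$$
The integral is positive. Indeed, $K$ is nonnegative and jointly periodic, and for some $y'$ the function $K(\cdot,y')$ is nonzero and vanishes at infinity.

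At fixed $t$, the posterior of $x_0$ is an exponential family in $x$. Its variance is positive and analytic in $x$. It is proportional to the derivative of the bounded posterior mean, so it is not constant. The third central moment is proportional to the derivative of the variance, so by analyticity it is nonzero at some $x\in\Omega$.

At such a $z$, choose $\tau$ small and then $\theta$ small. By (13), $\bar v_+(z)\ne\bar v_-(z)$, so the two flow maps differ at some time. Two distinct increasing homeomorphisms of $\mathbb R$ push a positive density to different distributions. ∎
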